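\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\OCL}{\widehat{\Omega}^{(\mathrm{CL})}}
\newcommand{\lCL}{\lambda_{\mathrm{CL}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of the Convergence Rate for Transfer Learning in Semi-parametric Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Trans-Copula-CLIME estimates the precision matrix of a Gaussian copula model with the help of related auxiliary studies. He, Li, Hu and Liu obtained its convergence rate by comparing it with a Lasso estimator under restricted eigenvalue conditions. We give a short direct proof, in which one elementary lemma on $\ell_1$ minimization is applied to each of the three steps of the algorithm. The proof uses no intermediate estimator, no restricted eigenvalues and no positive semidefiniteness of the rank-based matrices. It also removes every restriction on the sparsity level from the theorem. A separate example shows that the initial CLIME solution has to be transposed or symmetrized, a convention that the original proof uses tacitly.

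\section{Introduction}

A Gaussian graphical model encodes conditional independence in the zeros of a precision matrix. The CLIME method of \cite{CLL} estimates this matrix by constrained $\ell_1$ minimization, and \cite{Liu12} and \cite{XZ} carried it over to Gaussian copulas by means of rank correlations. When related studies are available, the Trans-CLIME algorithm of \cite{LCL} first estimates their divergence from the target and then solves a CLIME problem with the auxiliary data. \cite{He} combined the two ideas in Trans-Copula-CLIME, and their main result (Theorem 4.1) is its convergence rate. Later work, such as \cite{RZW} and \cite{ZMK}, studies different, penalized estimators. We know of no other proof of this rate for Trans-Copula-CLIME.

The difficulty is that the last step of the algorithm has an estimated right-hand side, whose error may far exceed the tolerance of the constraint. The true precision matrix therefore need not be feasible. Following \cite{LCL}, \cite{He} introduce a Lasso estimator and prove an oracle inequality for it in two cases. They pass from the Lasso to the actual estimator in two more cases. Both stages use restricted eigenvalues. The argument also needs the auxiliary rank-based matrix to be positive semidefinite, for which they suggest a projection.

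In this article we show that these two stages can be omitted. The exact solution of the population equation with the \emph{estimated} right-hand side has bounded $\ell_1$ norm, so it is feasible, and its $\ell_1$ mass outside the true support is small. The entrywise argument of \citet[Theorem 6]{CLL} then applies to it directly. This vector already occurs in \cite{He}, as the centre of their Lasso analysis. Our point is that it can be compared with the estimator itself. The same lemma handles the two earlier steps, and Appendix \ref{app:main} contains the entire proof.

Section 2 fixes the model and Section 3 recalls the algorithm. Section 4 states the results and Section 5 concludes. Appendix \ref{app:ex} contains the example on symmetrization, which plays no part in the proof of the rate.

\section{Preliminaries}

For a matrix $A$, write $A_j$ for the $j$-th column, $\|A\|_1=\max_j\|A_j\|_1$, $|A|_1=\sum_{i,j}|A_{ij}|$ and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. The $j$-th coordinate vector is $e_j$, and $x_T$ is the restriction of $x$ to an index set $T$. We use without comment the inequalities
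\[
\|Ax\|_\infty\le\|A\|_{\max}\|x\|_1,\quad
\|Ax\|_\infty\le\|A^\top\|_1\|x\|_\infty,\quad
\|Ax\|_1\le\|A\|_1\|x\|_1,\quad
\|x\|_2^2\le\|x\|_1\|x\|_\infty .
\]

\subsection{Gaussian Copula distribution}
Let $\Sigma$ be a positive definite $p\times p$ correlation matrix and let $f_1,\dots,f_p$ be increasing functions. We write $X\sim\mathrm{NPN}_p(f,\Sigma)$ when $(f_1(X_1),\dots,f_p(X_p))^\top\sim N_p(0,\Sigma)$. The parameter of interest is $\Omega=\Sigma^{-1}$.

\subsection{Transfer learning in graphical models}
The target study has correlation matrix $\Sigma$ and sample size $n$. Auxiliary study $k\in\{1,\dots,K\}$ has correlation matrix $\Sigma^{(k)}=(\Omega^{(k)})^{-1}$, sample size $n_k$ and divergence matrix $\Delta^{(k)}=\Omega\Sigma^{(k)}-I_p$. Given the set $\cA$ of informative studies, put $n_\cA=\sum_{k\in\cA}n_k$, $\alpha_k=n_k/n_\cA$ and
\[
\Sigma^\cA=\sum_{k\in\cA}\alpha_k\Sigma^{(k)},\qquad
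\Delta^\cA=\sum_{k\in\cA}\alpha_k\Delta^{(k)},\qquad
\Omega^\cA=(\Sigma^\cA)^{-1}.
\]
Since $\Delta^\cA=\Omega\Sigma^\cA-I_p$, we have the moment equations of \cite{LCL}:
\begin{equation}\label{moment}
\Sigma\Delta^\cA=\Sigma^\cA-\Sigma,\qquad \Sigma^\cA\Omega=(I_p+\Delta^\cA)^\top .
\end{equation}

\section{Methodology}

\subsection{Rank-based estimator}
Kendall's tau for the target observations $x_1,\dots,x_n$ is
\[
\widehat\tau_{ij}=\binom n2^{-1}\sum_{a<a'}\sign\{(x_{ai}-x_{a'i})(x_{aj}-x_{a'j})\}.
\]
It satisfies the classical identity $\Sigma_{ij}=\sin(\frac\pi2\mathbb E\widehat\tau_{ij})$; see \citet[Lemma 3.1]{Liu12}. Let $\hS$ have unit diagonal and off-diagonal entries $\sin(\frac\pi2\widehat\tau_{ij})$. Define $\hS^{(k)}$ in the same way from study $k$, and set $\hS^\cA=\sum_{k\in\cA}\alpha_k\hS^{(k)}$.

\subsection{Trans-Copula-CLIME algorithm}
The algorithm of \cite{He} is as follows. All minimizations are over $B\in\mathbb R^{p\times p}$, and any minimizer may be chosen.

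\textbf{Step 1}. Compute
\begin{equation}\label{p1}
\OCL\in\argmin\big\{|B|_1:\ \|\hS B-I_p\|_{\max}\le\lCL\big\}.
\end{equation}
Let $\Gamma$ be the usual symmetrized CLIME estimator \citep{CLL}, in which $\Gamma_{ij}$ is whichever of $\OCL_{ij}$ and $\OCL_{ji}$ is smaller in absolute value. The choice $\Gamma=(\OCL)^\top$ is also allowed.

\textbf{Step 2}. Compute
\begin{align}
\hD^{(0)}&\in\argmin\big\{|B|_1:\ \|\hS B-(\hS^\cA-\hS)\|_{\max}\le\lambda_\Delta\big\},\label{p2}\\
\widetilde\Delta&=\hD^{(0)}+\Gamma(\hS^\cA-\hS-\hS\hD^{(0)}),\label{db}\\
\hD^\cA&=\argmin\big\{|B|_1:\ \|B-\widetilde\Delta\|_{\max}\le2\lambda_\Delta\big\}.\label{p3}
\end{align}

\textbf{Step 3}. Output
\begin{equation}\label{p4}
\hO\in\argmin\big\{|B|_1:\ \|\hS^\cA B-(I_p+\hD^\cA)^\top\|_{\max}\le\lambda_\Omega\big\}.
\end{equation}

\begin{remark}\label{rem:sym}
\cite{He} write $\OCL$ for $\Gamma$ in \eqref{db} and treat this matrix as symmetric. For instance, their bound on the term $rem_1$ uses $\|\OCL\hS-I_p\|_{\max}\le\lCL$, which \eqref{p1} guarantees for the transpose. We cover both ways of making the convention explicit. Proposition \ref{prop} shows that some such convention is necessary, because the rate is false if the raw minimizer is placed in \eqref{db}.
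\end{remark}

\section{Theoretical results}

Write $\eps=\sqrt{\log p/n}$ and $\eps_\cA=\sqrt{\log p/n_\cA}$. We make two assumptions.

\medskip
\textbf{Assumption A}. The target sample is i.i.d.\ $\mathrm{NPN}_p(f,\Sigma)$, the sample of each study $k\in\cA$ is i.i.d.\ $\mathrm{NPN}_p(f^{(k)},\Sigma^{(k)})$, and the samples are independent. Also $p,n,n_k\ge2$ and $|\cA|^2\le n_\cA\log p$.

\medskip
\textbf{Assumption B}. $\|\Sigma\|\le C$, $\|\Omega\|_1\le M$ and $\|\Omega^\cA\|_1\le M$ for constants $C,M\ge1$.

\medskip
\cite{He} treat the number of studies as a constant, so the last condition of Assumption A holds in their setting for all large $n_\cA$. Assumption B is part of theirs. Their parameter space is
\[
\mathbb G(s,h)=\Big\{(\Omega,\Omega^{(1)},\dots,\Omega^{(K)}):\ \max_j\|\Omega_j\|_0\le s,\ \
\max_{k\in\cA}\big(\|\Delta^{(k)}\|_1+\|(\Delta^{(k)})^\top\|_1\big)\le h\Big\}.
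\]

\begin{theorem}[Convergence rate of Trans-Copula-CLIME]\label{main}
Let Assumptions A and B hold, with parameters in $\mathbb G(s,h)$. Suppose that $h\le H$ and $n\le\kappa^2n_\cA$ for constants $H$ and $\kappa$, and put $\delta_n=\eps\wedge h$. Take $\lCL=c_0\eps$, $\lambda_\Delta=c_1\eps$ and $\lambda_\Omega=c_2\eps_\cA$, where
\[
c_0\ge12M,\qquad c_1\ge\max\{12M(1+H+\kappa),\ 16C^2M^3Hc_0\},\qquad c_2\ge12M(1+H).
\]
Then, with probability at least $1-2p^{-2}$, all the programs are feasible and
\[
\frac1p\|\hO-\Omega\|_F^2\ \le\ \max_j\|\hO_j-\Omega_j\|_2^2\ \le\ C_0\Big(\frac{s\log p}{n_\cA}+h\delta_n\Big),
\]
where $C_0$ depends only on $M$, $\kappa$, $c_1$ and $c_2$.
\end{theorem}

Theorem 4.1 of \cite{He} asserts this rate in probability, in the high-dimensional limit $p\to\infty$, for the Frobenius error and for each fixed column. Its conditions are
\begin{equation}\label{old}
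s^2\log p=o(n_\cA),\qquad h\lesssim s\eps\le c_3,\qquad h\delta_n=O(\lambda_\Omega),\qquad n_\cA\gtrsim n.
\end{equation}
These give $h=O(1)$ and $n=O(n_\cA)$, so Theorem \ref{main} contains their result. Nothing else in \eqref{old} is needed.

The next statement justifies Remark \ref{rem:sym}.

\begin{proposition}\label{prop}
Fix sufficiently large $c_0$, $c_1$ and $c_2$, and use the raw minimizer $\OCL$ in place of $\Gamma$ in \eqref{db}. There is a sequence of Gaussian models in $\mathbb G(s,h)$ with $K=1$, satisfying Assumptions A and B and \eqref{old}, and with the spectra of $\Sigma$ and $\Sigma^{(1)}$ bounded away from $0$ and $\infty$, such that
\[
\frac{\|\hO_1-\Omega_1\|_2^2}{s\log p/n_\cA+h\delta_n}\longrightarrow\infty\quad\text{in probability}.
\]
Here the error counts as infinite if \eqref{p4} is infeasible.
\end{proposition}

\section{Conclusion}
The rate of Trans-Copula-CLIME follows from the original CLIME argument once the last step is compared with a feasible point in place of the true parameter. The data enter only through two entrywise error bounds. The proof therefore applies, with adjusted constants, to any estimators of $\Sigma$ and $\Sigma^\cA$ that satisfy bounds of the same order.

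\appendix
\begin{center}
APPENDIX
\end{center}

\section{Proof of the Main Theorem}\label{app:main}

\subsection{Some useful lemmas}
Lemma \ref{conc} is a pooled form of the entrywise bound of \cite{Liu12}. Lemma \ref{l1} is the argument of \cite{CLL} with a general right-hand side, followed by the standard cone inequality of compressed sensing \citep{CRT}. Both are proved in Section \ref{sec:lem}.

\begin{lemma}\label{conc}
Under Assumption A, the event
$\mathcal E=\{\|\hS-\Sigma\|_{\max}\le12\eps,\ \|\hS^\cA-\Sigma^\cA\|_{\max}\le12\eps_\cA\}$
has probability at least $1-2p^{-2}$.
\end{lemma}

\begin{lemma}\label{l1}
Let $G$ be symmetric and invertible with $\|G^{-1}\|_1\le M$. Suppose that a matrix $\widehat G$ and vectors $\theta,y$ satisfy
\begin{equation}\label{feas}
\|y-G\theta\|_\infty+\|\widehat G-G\|_{\max}\|\theta\|_1\le\lambda .
\end{equation}
Then $\theta$ is feasible for $\min\{\|x\|_1:\|\widehat Gx-y\|_\infty\le\lambda\}$. For every minimizer $\widehat\theta$ and every index set $T$,
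\[
\|\widehat\theta\|_1\le\|\theta\|_1,\qquad
\|\widehat\theta-\theta\|_\infty\le2M\lambda,\qquad
\|\widehat\theta-\theta\|_2^2\le8M^2\lambda^2|T|+4M\lambda\|\theta_{T^c}\|_1 .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{main}}
We work on $\mathcal E$. The programs \eqref{p1}, \eqref{p2} and \eqref{p4} separate over columns, and we apply Lemma \ref{l1} to each of them. By convexity, every row and every column of $\Delta^\cA$ has $\ell_1$ norm at most $h$.

\medskip
\emph{Step 1.} Take $G=\Sigma$, $y=e_j$ and $\theta=\Omega_j$. The left side of \eqref{feas} is at most $12M\eps\le\lCL$, so $\|\OCL\|_1\le M$ and $\|\OCL-\Omega\|_{\max}\le2M\lCL$. For either choice of $\Gamma$, the entry $\Gamma_{ij}$ is one of $\OCL_{ij}$ and $\OCL_{ji}$, and $|\Gamma_{ij}|\le|\OCL_{ji}|$. As $\Omega$ is symmetric,
\[
\|\Gamma^\top\|_1\le M,\qquad\|\Gamma-\Omega\|_{\max}\le2M\lCL .
\]
In particular, each row of $\Omega-\Gamma$ has squared $\ell_2$ norm at most $2M\cdot2M\lCL$.

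\medskip
\emph{Step 2.} Take $G=\Sigma$, $y=(\hS^\cA-\hS)_j$, $\theta=\Delta^\cA_j$ and $T=\emptyset$. By \eqref{moment}, the left side of \eqref{feas} is at most
\[
\zeta:=12\eps_\cA+12(1+h)\eps\le\lambda_\Delta/M .
\]
Hence $\|\hD^{(0)}\|_1\le h$, and each column of $\hD^{(0)}-\Delta^\cA$ has squared $\ell_2$ norm at most $4Mh\lambda_\Delta$. From \eqref{moment} and \eqref{db},
\[
\widetilde\Delta-\Delta^\cA=(\Omega-\Gamma)\Sigma(\hD^{(0)}-\Delta^\cA)
+\Gamma\big\{(\hS^\cA-\Sigma^\cA)-(\hS-\Sigma)(I_p+\hD^{(0)})\big\}.
\]
Bounding the entries of the first term by the Cauchy--Schwarz inequality, and using the choice of $c_1$, we get
\[
\|\widetilde\Delta-\Delta^\cA\|_{\max}\le C\sqrt{4M^2\lCL\cdot4Mh\lambda_\Delta}+M\zeta\le2\lambda_\Delta .
\]
Thus \eqref{p3} selects, for each $(i,j)$, the point nearest to $0$ in an interval of length $4\lambda_\Delta$ that contains $\Delta^\cA_{ij}$. That point lies between $0$ and $\Delta^\cA_{ij}$, so
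\begin{equation}\label{entry}
|\hD^\cA_{ij}-\Delta^\cA_{ij}|\le|\Delta^\cA_{ij}|\wedge4\lambda_\Delta .
\end{equation}

\medskip
\emph{Step 3.} Fix $j$ and let $d=(\hD^\cA-\Delta^\cA)^\top e_j$. By \eqref{entry}, $\|d\|_1\le h$ and $\|d\|_\infty\le h\wedge4\lambda_\Delta$. Take $G=\Sigma^\cA$, $y=(I_p+\hD^\cA)^\top e_j$ and $\theta=\Omega^\cA y$. By \eqref{moment}, $\theta=\Omega_j+\Omega^\cA d$, whence
\begin{equation}\label{theta}
\|\theta-\Omega_j\|_1\le Mh,\qquad\|\theta-\Omega_j\|_\infty\le M(h\wedge4\lambda_\Delta).
\end{equation}
Since $y=G\theta$ exactly, the left side of \eqref{feas} is at most $12\eps_\cA M(1+h)\le\lambda_\Omega$. Let $T$ be the support of $\Omega_j$, so that $|T|\le s$ and $\|\theta_{T^c}\|_1\le Mh$. Lemma \ref{l1} and \eqref{theta} give
\[
\|\hO_j-\Omega_j\|_2^2\le2\|\hO_j-\theta\|_2^2+2\|\theta-\Omega_j\|_2^2
\le M^2\big\{16s\lambda_\Omega^2+8h\lambda_\Omega+2h(h\wedge4\lambda_\Delta)\big\}.
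\]
Finally, $h\lambda_\Omega\le\lambda_\Omega^2+h(h\wedge\lambda_\Omega)$, while $s\ge1$, $\lambda_\Omega\le c_2\kappa\eps$ and $\lambda_\Delta=c_1\eps$. The right side is therefore at most $C_0(s\eps_\cA^2+h\delta_n)$. Averaging over $j$ gives the Frobenius bound. \qed

\subsection{Proof of useful lemmas}\label{sec:lem}

\begin{proof}[Proof of Lemma \ref{conc}]
Fix $i<j$. Changing one observation of study $k$ moves $\widehat\tau^{(k)}_{ij}$ by at most $4/n_k$, and so moves $\hS^\cA_{ij}$ by at most $2\pi/n_\cA$. By the inequality of \cite{McD}, a function of $N$ independent variables with differences bounded by $c$ deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/(Nc^2)}$. Hence
\[
\mathbb P\big(|\hS^\cA_{ij}-\mathbb E\hS^\cA_{ij}|>9\eps_\cA\big)\le2p^{-81/(2\pi^2)}\le2p^{-4}.
\]
As a $U$-statistic of order two with kernel bounded by $1$, $\widehat\tau^{(k)}_{ij}$ has variance at most $2/n_k$ \citep{Hoe}. Taylor's formula for $\sin(\frac\pi2\,\cdot)$ about its mean then gives
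\[
|\mathbb E\hS^\cA_{ij}-\Sigma^\cA_{ij}|\le\sum_{k\in\cA}\alpha_k\frac{\pi^2}{8}\cdot\frac2{n_k}=\frac{\pi^2|\cA|}{4n_\cA}\le3\eps_\cA .
\]
By a union bound, $\|\hS^\cA-\Sigma^\cA\|_{\max}>12\eps_\cA$ with probability at most $p^{-2}$. The bound for $\hS$ is the case of a single study.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l1}]
Condition \eqref{feas} makes $\theta$ feasible, so $\|\widehat\theta\|_1\le\|\theta\|_1$. Put $v=\widehat\theta-\theta$. Then
\[
Gv=(\widehat G\widehat\theta-y)+(y-G\theta)+(G-\widehat G)\widehat\theta .
\]
In $\ell_\infty$ norm the first term is at most $\lambda$, and by \eqref{feas} so is the sum of the other two. Thus $\|v\|_\infty\le2M\lambda$. Next, $\|\widehat\theta_{T^c}\|_1\le\|\theta\|_1-\|\widehat\theta_T\|_1\le\|v_T\|_1+\|\theta_{T^c}\|_1$, so
\[
\|v\|_1\le2\|v_T\|_1+2\|\theta_{T^c}\|_1\le4M\lambda|T|+2\|\theta_{T^c}\|_1 .
\]
Multiplying the bounds on $\|v\|_\infty$ and $\|v\|_1$ finishes the proof.
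\end{proof}

\section{Proof of Proposition \ref{prop}}\label{app:ex}

Program \eqref{p1} controls the columns of $\OCL$ but not its rows. We build a model in which a great many columns make an error of the same sign in one row. All limits are as $m\to\infty$, and
\[
L=4m,\qquad\rho=1/16,\qquad b=2\cdot16^L,\qquad t=2^{-m}.
\]

\emph{The target model.} Let $\mathcal T$ be the complete $64$-ary tree of depth $L$, with root $r$. Number its leaves from left to right and divide them into blocks of size $b$ according to their residues modulo $64^L/b$. Let $Q$ be the projection that subtracts the block means from a vector indexed by these leaves. Let $\mathcal F$ be a separate forest of $64^{L-m}$ complete $64$-ary trees of depth $m$, with levels $F_0,\dots,F_m$. Fix a bijection $v\mapsto l(v)$ from $F_m$ to the leaves of $\mathcal T$. The coordinates are the vertices of $\mathcal T\cup\mathcal F$, with $r$ listed first. Define
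\[
X_v=\xi_v+\begin{cases}
0,& v\text{ a leaf of }\mathcal T\text{, or }v\in F_0,\\
\rho\sum_{w\text{ child of }v}X_w,& v\text{ any other vertex of }\mathcal T,\\
\rho X_{\mathrm{parent}(v)},& v\in F_d,\ 0<d<m,\\
\rho X_{\mathrm{parent}(v)}+\rho\sum_wQ_{l(v),w}X_w,& v\in F_m.
\end{cases}
\]
The $\xi_v$ are independent centred Gaussians, scaled so that every $X_v$ has variance $1$. Their covariance matrix $V$ has diagonal entries in $[3/4,1]$, constant on each $F_d$.

Write the system as $X=AX+\xi$. Then $\|A\|\le9\rho<1$ and $\|A\|_1,\|A^\top\|_1\le4$. Hence $\Omega=(I_p-A)^\top V^{-1}(I_p-A)$ has bounded $\|\Omega\|_1$, and its spectrum is bounded away from $0$ and $\infty$. Its columns have at most $s=4b$ nonzero entries, and $\|\Omega_r\|_1=\frac43(1+64\rho)=\frac{20}3$.

\medskip
\emph{The auxiliary model.} Let $P$ be the orthogonal projection onto the span of the indicators of $F_0,\dots,F_m$. Since $Q$ annihilates constants, this span is invariant under $A$, $A^\top$ and $V$. Therefore $P$ commutes with $\Sigma$. Put
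\[
\Sigma^{(1)}=\Sigma+W,\qquad W=t\{\Sigma P-\diag(\Sigma P)\}.
\]
Then $W$ is symmetric with zero diagonal, $\|W\|=O(t)$, and $\|\Sigma P\|_{\max}=\|P\Sigma P\|_{\max}\le\|\Sigma\|/|F_0|$. The rows and columns of $\Delta^\cA=t\{P-\Omega\diag(\Sigma P)\}$ have $\ell_1$ norm at most $t(1+o(1))$. So we may take $h=3t$, and $\Omega^\cA=(I_p+\Delta^\cA)^{-1}\Omega$ has bounded $\|\Omega^\cA\|_1$.

Choose an even $n$ with $\eps\asymp2^{-17m}$, and let $n_1=4^mn$, so that $\eps_\cA=t\eps$. We have $p\asymp2^{24m}$, $|F_0|=2^{18m}$ and $s\eps\asymp t$. All the conditions in \eqref{old} follow, and
\begin{equation}\label{claimed}
s\eps_\cA^2+h\delta_n\asymp2^{-18m}.
\end{equation}

\medskip
\emph{Row $r$ of the raw minimizer.} Work on $\mathcal E$, and write $\lambda=\lCL$ and $E=\OCL-\Omega$. We claim that, for large $c_0$ and $m$,
\begin{equation}\label{row}
|E_{rv}|\le7\lambda\quad\text{for all }v,\qquad E_{rj}\ge\tfrac52\lambda\quad\text{for all }j\in F_m .
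\end{equation}
The first bound holds because $|E_{rv}|=|\Omega_r^\top(\Sigma\OCL_v-e_v)|\le\frac{20}3(\lambda+12M\eps)$. For the second, we solve column $j$ of \eqref{p1} by linear programming duality. The estimates below are uniform in $j$.

Let $a$ be the parent of $j$, let $B$ be the block of $l=l(j)$, and put $T=B\cup\{j,a,r\}$. With $1_B$ the indicator of $B$,
\[
\Omega_j=V_{jj}^{-1}\big(e_j-\rho e_a-\rho e_l+\rho b^{-1}1_B\big).
\]
Up to symmetry, the nonzero off-diagonal entries of $\Sigma_{TT}$ are $\Sigma_{ja}=\rho$ and, for $w\in B$, $\Sigma_{jw}=\rho Q_{lw}$ and $\Sigma_{rw}=2/b$. If $\bar y$ denotes the mean of $y$ over $B$, the solution of $\Sigma_{TT}x=y$ is
\[
x_r=\frac{y_r-2\bar y}{1-4/b},\quad
x_j=\frac{y_j-\rho(y_a+y_l-\bar y)}{1-\rho^2(2-1/b)},\quad
x_a=y_a-\rho x_j,\quad
x_w=y_w-\rho Q_{lw}x_j-\frac{2x_r}b .
\]
In particular $\|\Sigma_{TT}^{-1}\|_1=O(1)$. Let $\sigma^\pm$ equal $\sign(\Omega_j)$ on $T\setminus\{r\}$ and $\pm1$ at $r$, and let $x^\pm=\Sigma_{TT}^{-1}\sigma^\pm$. The formulas show that $x_r^+\to-1$ and $x_r^-\to-3$. The other entries of $x^\pm$ have the signs of $\Omega_j$ and absolute values in $[0.9,1.2]$.

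For $v\notin T$ we have $|\Sigma_{vr}|\le\rho$ and $\sum_{w\in T\setminus\{r\}}|\Sigma_{vw}|\le9/16$. Indeed, if $v\in\mathcal T$ has depth $0<d<L$, at most $\max(1,b\,64^{-d})$ members of $B$ lie below it, each with correlation $\rho^{L-d}$. They contribute at most $1/2$, and $j$ contributes at most $\rho$. The sum vanishes for a leaf of $\mathcal T$ outside $B$, and it is at most $4\rho$ for $v\in\mathcal F$. Consequently $|\Sigma_{vT}x^\pm|<0.9$ for all $v\notin T$.

Define $\gamma$ and $\omega$, supported on $T$, by
\[
(\hS\gamma)_T=\sigma^+,\qquad(\hS\omega-e_j)_T=-\lambda\sigma^- .
\]
Each row of $\hS-\Sigma$ has $\ell_1$ norm at most $12|T|\eps=o(1)$ on $T$, and $\|(\hS-\Sigma)\Omega_j\|_\infty\le12M\lambda/c_0$. So $\hS_{TT}$ is invertible and, uniformly on $T$,
\[
\gamma=x^++o(1),\qquad(\Omega_j-\omega)/\lambda=x^-+O(1/c_0)+o(1).
\]
As $\lambda=o(1/b)$, it follows for large $c_0$ and $m$ that $\sign(\gamma_T)=\sigma^-$, $\sign(\omega_T)=\sigma^+$ and $\omega_r\ge\frac52\lambda$. It also follows that $|(\hS\gamma)_v|<1$ and $|(\hS\omega)_v|<\lambda$ for $v\notin T$. Thus $\omega$ is feasible, and every feasible $\omega'$ satisfies
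\[
\|\omega'\|_1\ge\gamma^\top\hS\omega'\ge\gamma_j-\lambda\|\gamma\|_1=\|\omega\|_1 .
\]
Equality forces $\omega'$ to be supported on $T$ with $(\hS\omega'-e_j)_T=-\lambda\sigma^-$. Hence $\OCL_j=\omega$, which proves \eqref{row}.

\medskip
\emph{The error of the output.} Let $Z=\hS^\cA-\hS-W$. Since $\|Z\|_{\max}\le24\eps$ and $\|W\|_{\max}=O(2^{-19m})=o(\eps)$, we have $\hD^{(0)}=0$ when $c_1\ge25$. Then $\widetilde\Delta=(\Omega+E)(W+Z)$. By \eqref{moment}, \eqref{p3} and \eqref{p4}, any feasible $\hO$ satisfies, entrywise,
\begin{equation}\label{resid}
\hS^\cA(\hO_r-\Omega_r)=(\hD^\cA-\Delta^\cA)^\top e_r+O(\eps)=(EW+EZ)^\top e_r+O(\eps).
\end{equation}
For $k\in F_0$, the column $W_k$ is nonnegative and supported on $\mathcal F$. Its sum is $t(64\rho)^d=t4^d$ over $F_d$ for $d\ge1$, and at most $t$ over $F_0$. By \eqref{row},
\[
(EW)_{rk}\ge t\lambda\Big(\tfrac52\,4^m-7\sum_{d<m}4^d\Big)\ge2^m\lambda/6 .
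\]
For a Gaussian sample with $\|\Sigma\|=O(1)$ and $p\log p/n\to0$, \citet[Theorem 3.2]{HL} prove that $\|\hS-\Sigma\|=O_P(\sqrt{p\log p/n})$. This applies to both samples, since $p\eps^2\asymp2^{-10m}$. It gives $\|Z\|=O_P(\sqrt p\,\eps)$ and $\|\hS^\cA\|=\|\Sigma^\cA\|+o_P(1)$. Taking the $\ell_2$ norm of \eqref{resid} over $F_0$, we obtain
\[
\|\hS^\cA\|\,\|\hO_r-\Omega_r\|_2\ge2^{9m}\{2^m\lambda/6-O(\eps)\}-7\lambda\sqrt p\,\|Z\|
=2^{10m}\lambda\{1/6-o_P(1)\}.
\]
So $\|\hO_r-\Omega_r\|_2^2\gtrsim2^{-14m}$ with probability tending to one. This exceeds \eqref{claimed} by a factor of order $2^{4m}$. \qed

\begin{thebibliography}{99}

\bibitem[Cai et al.(2011)]{CLL}
Cai, T., Liu, W., Luo, X., 2011. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. Journal of the American Statistical Association 106, 594--607.

\bibitem[Cand\`es et al.(2006)]{CRT}
Cand\`es, E., Romberg, J., Tao, T., 2006. Stable signal recovery from incomplete and inaccurate measurements. Communications on Pure and Applied Mathematics 59, 1207--1223.

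\bibitem[Han and Liu(2017)]{HL}
Han, F., Liu, H., 2017. Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. Bernoulli 23, 23--57.

\bibitem[He et al.(2021)]{He}
He, Y., Li, Q., Hu, Q., Liu, L., 2021. Transfer learning in high-dimensional semi-parametric graphical models with application to brain connectivity analysis. arXiv:2112.13356.

\bibitem[Hoeffding(1948)]{Hoe}
Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics 19, 293--325.

\bibitem[Li et al.(2023)]{LCL}
Li, S., Cai, T.T., Li, H., 2023. Transfer learning in large-scale Gaussian graphical models with false discovery rate control. Journal of the American Statistical Association 118, 2171--2183. First version: arXiv:2010.11037 (2020).

\bibitem[Liu et al.(2012)]{Liu12}
Liu, H., Han, F., Yuan, M., Lafferty, J., Wasserman, L., 2012. High-dimensional semiparametric Gaussian copula graphical models. Annals of Statistics 40, 2293--2326.

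\bibitem[McDiarmid(1989)]{McD}
McDiarmid, C., 1989. On the method of bounded differences. In: Surveys in Combinatorics, 1989. Cambridge University Press, pp.~148--188.

\bibitem[Ren et al.(2022)]{RZW}
Ren, M., Zhen, Y., Wang, J., 2022. Transfer learning for tensor Gaussian graphical models. arXiv:2211.09391.

\bibitem[Xue and Zou(2012)]{XZ}
Xue, L., Zou, H., 2012. Regularized rank-based estimation of high-dimensional nonparanormal graphical models. Annals of Statistics 40, 2541--2571.

\bibitem[Zhao et al.(2024)]{ZMK}
Zhao, B., Ma, C., Kolar, M., 2024. Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.

\end{thebibliography}
\end{document}
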